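# Epidemic Population Games: When Is the Endemic Equilibrium Optimal?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Work on epidemic population games designs incentives that steer an epidemic to the lowest endemic equilibrium a budget can sustain. We determine when that equilibrium is optimal among all time-varying policies whose average intrinsic cost meets the same budget. We use a normalized SIRS model with possibly load-dependent disease deaths, in which no strategy eradicates the disease and disease mortality stays below the birth rate plus the waning rate. Let the health loss be convex and nondecreasing in the disease load, and let the revision protocol be Nash stationary and either δ-passive or positively correlated. Then the equilibrium is optimal at every budget if and only if the equilibrium loss is a convex function of the transmission rate. For the loss $I^k$ without disease deaths, this reads $k\ge 2R_0-1$. The proof rests on a Jensen inequality for the epidemic that holds, up to a constant, for every transmission signal and horizon. For any such loss, a static two-point program gives the least value that can be guaranteed over all these protocols under a budget and a long-run prevalence cap, and one payoff mechanism attains it. Under an explicit monotonicity condition, even a planner who knows the protocol cannot do better.**

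## 1. INTRODUCTION

In an epidemic population game [1], [2], each agent of a large population follows one of $n\ge2$ strategies. The mix of strategies sets the transmission rate of a susceptible-infectious-recovered-susceptible (SIRS) model. Agents revise their choices in response to the payoffs

$$p(t):=r(t)-c, \tag{1}$$

where $c$ lists the intrinsic costs of the strategies and $r(t)$ the rewards offered by a planner. The planner has a limited budget and does not know the agents' revision protocol.

### 1.1 Brief Overview of [1]

Certório, Martins and La [1], extending [2] to a positive disease death rate, proceed in two steps. They first compute the lowest constant transmission rate $\beta^*$ that the budget affords. They then design rewards that stabilize the corresponding endemic equilibrium for a class of Nash stationary, δ-passive protocols, with a bound on the infection peak. We call this approach *equilibrium design*. Its extensions to two populations [3], noisy choices [4] and general exogenous systems [5] also take an equilibrium as their target.

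These works leave open whether an equilibrium is the right target. The planner cares about harm accumulated over time and could spend the same average budget unevenly. It is not evident that a comparison of equilibria can decide the matter, because small periodic changes in transmission can excite large oscillations [6] and alter the mean prevalence [7].

### 1.2 Contributions and Comparison to [1]

Our model contains those of [1] and [2], and also lets fatality increase with prevalence. Let $L(I)$ be a health loss as in §3.4, and let $\varphi(b)$ be its value at the endemic equilibrium for transmission rate $b$. Under Assumptions 1–2, and for the regular protocols of Definition 1, we prove the following.

**(1)** Equilibrium design is optimal among all policies at every budget if and only if $\varphi$ is convex (Theorem 1). Hence, if slow alternation between two equilibria never helps, then neither does fast switching, resonance or any other policy. For $n=2$, we also give an exact test for each individual budget.

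**(2)** In the model of [1], equilibrium design minimizes the average of $I^k$ at every budget exactly when $k$ is at least an explicit threshold $k^*>1$. It does not minimize average deaths at any interior budget (Corollary 1).

**(3)** Under a budget and a long-run cap on prevalence, we find the least loss that can be guaranteed over all regular protocols, and a mechanism that attains it (Theorem 2). If at most $n-1$ explicit inequalities hold, this value is optimal for each protocol separately. For positively correlated protocols, the mechanism also has an anytime peak bound.

When the inequalities in (3) fail, we determine the worst case over protocols, but not in general the optimum for a particular fast protocol. Throughout, the budget constrains intrinsic costs, as it does in the definition of $\beta^*$ in [1].

### 1.3 Related Literature

Optimal interventions for a single SIR outbreak are known under a capacity constraint [8] and under a total cost constraint [9]. Gros and Gros [10] compare constant and stop-and-go policies in a low-incidence approximation that holds the susceptible fraction fixed.

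The closest results in control theory concern scalar dynamics with an integral constraint on the input. There, Bayen, Rapaport and Tani [11] give convexity conditions under which periodic inputs do or do not improve on constant ones; see also [12]. The SIRS model has two states and can resonate, so these results do not apply. We know of no earlier necessary and sufficient condition of the kind in Theorem 1 for it.

Several of our tools are standard. Dissipation inequalities certify optimal steady-state operation [13], and slow time-sharing between steady states is classical in periodic control [14]. Lemma 3 expresses a counterclockwise property in the spirit of Angeli [15], a notion that has also been applied to payoff mechanisms [16]. Our mechanism combines a concave potential game [17] with a reference governor [18]. The main new ingredient is the construction of state-dependent multipliers in Proposition 1.

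## 2. EVOLUTIONARY DYNAMICS MODEL (EDM)

The population state $x(t)$ lists the shares of the strategies and lies in the simplex $\mathbb X\subset\mathbb R^n$. It evolves according to [17]

$$\dot x=\mathcal V(x,p),\qquad \mathcal V_i(x,p):=\sum_{j\ne i}\big(x_j\mathcal T_{ji}(x,p)-x_i\mathcal T_{ij}(x,p)\big), \tag{EDM}$$

where the revision protocol $\mathcal T:\mathbb X\times\mathbb R^n\to[0,\bar{\mathcal T}]^{n\times n}$ is Lipschitz. A prime on a vector denotes its transpose, and $|\cdot|$ is the Euclidean norm.

**Definition 1.** A protocol is:

- *Nash stationary* if $\mathcal V(x,p)=0$ exactly when $x$ maximizes $p'x$ over $\mathbb X$;
- *positively correlated* if $p'\mathcal V(x,p)>0$ whenever $\mathcal V(x,p)\neq0$;
- *δ-passive* [19] if there is a differentiable $\mathcal S(x,p)\ge0$, vanishing exactly where $\mathcal V$ does, such that $\frac{\partial\mathcal S}{\partial x}\mathcal V+\frac{\partial \mathcal S}{\partial p}u\le u'\mathcal V$ for all $x,p,u$.

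It is *regular* if it is Nash stationary and has at least one of the other two properties.

Every protocol allowed in [1] is regular. Smith's protocol $\mathcal T_{ij}=\min\{\lambda[p_j-p_i]_+,\bar{\mathcal T}\}$ is regular and positively correlated for all $\lambda,\bar{\mathcal T}>0$.

## 3. EPIDEMIC MODEL AND THE PLANNER'S PROBLEM

Strategy $i$ has transmission rate $\beta_i$, where $\beta_1<\dots<\beta_n$ and $c_1>\dots>c_n$. We set $\mathcal B(t):=\vec\beta{\,}'x(t)$ and $\tilde c_i:=c_i-c_n$.

### 3.1 A SIRS Model With Load-Dependent Deaths

Let $\theta\ge0$ be the birth rate and $\psi\ge0$ the waning rate. Infections end, by recovery or disease death, at rate $\nu>0$. Disease deaths occur at rate $\delta h(I)$ per member of the population, and we call $h(I)$ the *load*. A convex load models rising fatality in a strained health system; prevalence-dependent mortality also appears in [20].

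Put $\sigma:=\nu+\theta$ and $\omega:=\psi+\theta$. The fractions $I$, $R$ and $S:=1-I-R$ of the living population satisfy

$$\dot I=\big(\mathcal BS+\delta h(I)-\sigma\big)I,\qquad \dot R=\nu I-\delta h(I)-\big(\omega-\delta h(I)\big)R. \tag{2}$$

With $h(I)=I$ and recovery rate $\gamma=\nu-\delta$, this is the model of [1]. Taking also $\delta=0$ gives the model of [2].

**Assumption 1.** The load $h$ is $C^1$ and convex on $[0,1]$, with $h(0)=0$ and $h'>0$. Moreover, $\delta\ge0$, $\delta h'<\nu$, $\delta h(1)<\omega$ and $\sigma<\beta_1$.

For $h(I)=I$, this follows from [1, Assumption 3]. The set $\{I>0,\ R\ge0,\ S\ge0\}$ is invariant. We fix an initial epidemic state in it, and any $x(0)\in\mathbb X$.

### 3.2 Costs and Defining $\beta^*$

Let $C$ be the piecewise linear function on $[\beta_1,\beta_n]$ that interpolates the points $(\beta_i,\tilde c_i)$.

**Assumption 2.** The function $C$ is convex.

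This follows from [1, Assumption 4]. It implies

$$\tilde c\,'x\ge C(\vec\beta{\,}'x),\qquad x\in\mathbb X. \tag{3}$$

Equality holds at $x^b$, the mixture of two adjacent strategies whose transmission rate is $b$. For a budget $c^*\in(0,\tilde c_1)$, the lowest affordable constant rate $\beta^*$ solves $C(\beta^*)=c^*$.

### 3.3 A Parameterization of the Endemic Equilibria

For $b>\sigma$, define

$$w(I):=\omega-\delta h(I),\qquad \rho(I):=\frac{\nu I-\delta h(I)}{w(I)},$$

$$u_b(I):=\sigma-b+bI-\delta h(I),\qquad Q_b:=w\,(u_b+b\rho).$$

By Assumption 1, $w$ is positive and nonincreasing, while $\rho$ and $u_b$ have positive derivatives. Since $\dot R=w(I)(\rho(I)-R)$ and $\dot I/I=(\mathcal B-b)S-u_b(I)-bR$, every solution satisfies

$$w(I)\,S\,(\mathcal B-b)=Q_b(I)+w(I)\frac{\dot I}{I}-b\dot R\qquad\text{for all } b>\sigma. \tag{4}$$

The function $u_b+b\rho$ is negative at $0$ and positive at $1$. Its unique zero $\hat I_b$ is the endemic prevalence for $\mathcal B\equiv b$, and $Q_b(I)$ has the sign of $I-\hat I_b$. The other equilibrium fractions are $\hat R_b=\rho(\hat I_b)$ and $\hat S_b=(\sigma-\delta h(\hat I_b))/b>0$. We write $I^*:=\hat I_{\beta^*}$.

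Put $m_b:=w(\hat I_b)\hat S_b$. Identity (4) and the implicit function theorem give

$$Q_z(\hat I_b)=m_b\,(b-z),\qquad \frac{d\hat I_b}{db}=\frac{m_b}{Q_b'(\hat I_b)}>0. \tag{5}$$

The following two facts are proved in the Appendix.

**Lemma 1.** (a) There is $\iota\in(0,1)$ such that $I(t)\ge\iota$ for all $t\ge0$ and every measurable $\mathcal B$ with values in $[\beta_1,\beta_n]$.

(b) For every $\varepsilon>0$ there are $T_0,\eta_0>0$ such that $|I(t)-\hat I_{\mathcal B(t)}|\le\varepsilon$ whenever $t\ge T_0$ and $\mathcal B$ varies by at most $\eta_0$ on $[t-T_0,t]$.

### 3.4 Losses and Admissible Policies

A *loss* is a function $L(I)=\ell(h(I))$, where $\ell:[0,\infty)\to\mathbb R$ is convex and nondecreasing. The disease death rate $\delta h(I)$ is one example. When $h(I)=I$, so is $I^k$ for every $k\ge1$. Define

$$\varphi(b):=L(\hat I_b),\qquad \kappa(b):=\frac{\varphi'(b)}{m_b}\ge0, \tag{6}$$

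where derivatives of $\ell$ and $\varphi$ are taken from the right.

A *policy* is any locally bounded measurable reward signal. This covers feedback, and also plans made with full knowledge of the protocol. Write $\langle v\rangle_T:=T^{-1}\int_0^Tv(t)\,dt$.

**Definition 2.** A policy is *admissible* for the budget $c^*$ and the cap $\bar I$ if

$$\limsup_{T\to\infty}\langle\tilde c\,'x\rangle_T\le c^*,\qquad \limsup_{t\to\infty}I(t)\le\bar I.$$

Its long-run loss is $J:=\liminf_{T\to\infty}\langle L(I)\rangle_T$. The choice $\bar I=1$ imposes no cap.

If rewards cover the cost differentials, that is $r\ge\tilde c$, then the payment $r'x$ is at least $\tilde c\,'x$. For such policies, which include our mechanism, the lower bounds below also hold with a budget on payments.

## 4. DISSIPATION INEQUALITY AND PAYOFF MECHANISM

We will multiply (4) by a state-dependent gain and let $b$ depend on the state too. Lemma 2 controls the term $Q_b$, and Lemma 3 controls the two derivative terms.

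### 4.1 Two Preliminary Inequalities

**Lemma 2.** For all $b>\sigma$ and $I\in[0,1]$,

$$\varphi(b)+\kappa(b)\,Q_b(I)\le L(I). \tag{7}$$

**Proof.** From $Q_b=wu_b+b(\nu I-\delta h)$ we obtain

$$\frac{Q_b'}{h'}=-\delta u_b+w\Big(\frac b{h'}-\delta\Big)+b\Big(\frac\nu{h'}-\delta\Big).$$

Each term is nonincreasing in $I$; the middle one is a product of positive nonincreasing factors. Thus $Q_b$ is a concave function of the load, and

$$Q_b(I)\le\frac{Q_b'(\hat I_b)}{h'(\hat I_b)}\big(h(I)-h(\hat I_b)\big).$$

By (5) and (6), multiplying by $\kappa(b)$ turns the right side into $\ell'(h(\hat I_b))\,(h(I)-h(\hat I_b))$. This is at most $L(I)-\varphi(b)$ because $\ell$ is convex. $\square$

The next lemma uses the fact that $R$ always moves toward $\rho(I)$, so that immunity lags prevalence under every policy. Let $\mathbb D:=[\iota,1]\times[0,1]$ and $\Lambda:=\ln(1/\iota)$.

**Lemma 3.** The following hold along every solution and for every $T>0$.

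(a) If $\Phi:\mathbb D\to\mathbb R$ is bounded, Borel and nondecreasing in $I$, then

$$\int_0^T\Phi(I,R)\,\dot R\,dt\ge-\int_0^1\max_I|\Phi(I,\xi)|\,d\xi.$$

(b) If $\mu:\mathbb D\to[0,\bar\mu]$ is continuous and nondecreasing in $R$, then

$$\int_0^T\mu(I,R)\,\frac{\dot I}{I}\,dt\le2\bar\mu\Lambda.$$

**Proof.** (a) Let $I^\circ(R)$ be the point of $[\iota,1]$ at which $\rho$ is closest to $R$. Then $\dot R>0$ when $I>I^\circ(R)$, and $\dot R<0$ when $I<I^\circ(R)$. Hence $\Phi(I,R)\dot R\ge\Phi(I^\circ(R),R)\dot R$. The right side integrates to $\int_{R(0)}^{R(T)}\Phi(I^\circ(\xi),\xi)\,d\xi$, which gives the bound.

(b) Bernstein polynomials approximate $\mu$ uniformly and preserve its bounds and monotonicity, so we may assume that $\mu$ is smooth. Put

$$W(I,R):=-\int_I^1\mu(s,R)\,\frac{ds}{s}\in[-\bar\mu\Lambda,0].$$

Then $\mu\dot I/I=\dot W-(\partial_RW)\dot R$, and the first term integrates to at most $\bar\mu\Lambda$. Since $\partial_R\mu\ge0$, the function $\partial_RW$ is nondecreasing in $I$, and

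$$\int_0^1\max_I|\partial_RW(I,\xi)|\,d\xi=\int_\iota^1\big(\mu(s,1)-\mu(s,0)\big)\frac{ds}s\le\bar\mu\Lambda.$$

Part (a) bounds the second term by the same amount. $\square$

### 4.2 A Dissipation Inequality for Every Policy

**Proposition 1.** Let $\beta_1=b_1<\dots<b_d=\beta_n$. Let $f$ be concave and strictly increasing on $[\beta_1,\beta_n]$, and affine on each $[b_i,b_{i+1}]$. Suppose that

$$f\le\varphi\ \text{ on }[\beta_1,\beta_n],\qquad \kappa(b_1)\le\dots\le\kappa(b_d).$$

Then, for every measurable $\mathcal B$ with values in $[\beta_1,\beta_n]$ and every $T>0$,

$$\int_0^TL(I)\,dt\ge\int_0^Tf(\mathcal B)\,dt-K,\qquad K:=\kappa(\beta_n)\,(\beta_n+2\omega\Lambda). \tag{8}$$

**Proof.** *Step 1: the multipliers.* Write $\kappa_i:=\kappa(b_i)$. Let $\lambda_i>0$ be the slope of $f$ on $[b_i,b_{i+1}]$, and set $\lambda_0:=\infty$ and $\lambda_d:=0$. For $(I,R)\in\mathbb D$, put $y:=w(I)[1-I-R]_+$. The list

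$$\kappa_1y-\lambda_0,\quad \kappa_1y-\lambda_1,\quad \kappa_2y-\lambda_1,\quad \kappa_2y-\lambda_2,\quad\dots,\quad\kappa_dy-\lambda_d$$

is nondecreasing, starts at $-\infty$ and ends at a nonnegative number. Its first nonnegative entry selects exactly one of the cases $\mathrm V_1,\mathrm E_1,\mathrm V_2,\dots,\mathrm E_{d-1},\mathrm V_d$ below. These cases define functions $g$ and $z$ on $\mathbb D$.

- $\mathrm V_i$: if $\lambda_i\le\kappa_iy<\lambda_{i-1}$, set $g:=\kappa_i$ and $z:=b_i$.
- $\mathrm E_i$: if $\kappa_iy<\lambda_i\le\kappa_{i+1}y$, set $g:=\lambda_i/y$, and let $z$ be the point of $[b_i,b_{i+1}]$ for which $\hat I_z$ is closest to $I$.

*Step 2: monotonicity.* As $y$ decreases, the selected case moves forward in the stated order. The gain $g$ is a continuous nonincreasing function of $y$ with values in $[\kappa_1,\kappa_d]$. Since $y$ is nonincreasing in both $I$ and $R$, the gain is nondecreasing in both.

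Likewise, $z$ is nondecreasing in $I$, within each case and from one case to the next. Consequently:

- $gw$ is continuous, nondecreasing in $R$, and takes values in $[0,\kappa_d\omega]$;
- $gz$ is Borel, nondecreasing in $I$, and takes values in $[0,\kappa_d\beta_n]$.

*Step 3: two pointwise bounds.* In every case $gy$ is a supergradient of $f$ at $z$. Therefore

$$f(\mathcal B)\le f(z)+gy\,(\mathcal B-z). \tag{9}$$

We also claim that

$$\varphi(z)+g\,Q_z(I)\le L(I). \tag{10}$$

In case $\mathrm V_i$ this is (7). In case $\mathrm E_i$ we have $\kappa_i\le g\le\kappa_{i+1}$, and there are three possibilities.

- If $\hat I_{b_i}\le I\le\hat I_{b_{i+1}}$, then $I=\hat I_z$ and (10) is an equality.
- If $I<\hat I_{b_i}$, then $z=b_i$ and $Q_z(I)<0$. Thus $gQ_z\le\kappa_iQ_z$, and (7) applies.
- If $I>\hat I_{b_{i+1}}$, then $z=b_{i+1}$ and $Q_z(I)>0$. Thus $gQ_z\le\kappa_{i+1}Q_z$, and (7) applies.

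*Step 4: integration.* Along a solution, $y=wS$. Substitute (4) with $b=z$ into (9), and use (10). For almost every $t$,

$$f(\mathcal B)+\big(\varphi(z)-f(z)\big)\le L(I)+gw\,\frac{\dot I}I-gz\,\dot R. \tag{11}$$

The term $\varphi(z)-f(z)$ is nonnegative. By Step 2 and Lemma 3, the last two terms integrate to at most $2\kappa_d\omega\Lambda+\kappa_d\beta_n=K$. $\square$

### 4.3 Specifying the Payoff Mechanism

We now realize any mixture of two equilibria without knowing the protocol. Fix $b_-\le b_+$ in $[\beta_1,\beta_n]$, a weight $\alpha\in[0,1]$ and a design parameter $\upsilon>0$.

Define a piecewise linear path $\bar x:[0,\infty)\to\mathbb X$ starting at $x(0)$. In stage $j=1,2,\dots$, the path:

1. moves to $x^{b_-}$ over an interval of length $2j/\upsilon$, and rests there for $\alpha j^2/\upsilon$;
2. moves to $x^{b_+}$ over an interval of length $2j/\upsilon$, and rests there for $(1-\alpha)j^2/\upsilon$.

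Its speed is at most $\upsilon$ and tends to zero. With the tracking error $e:=\bar x(q)-x$, the mechanism is

$$\dot q=\big[1-|e|/\upsilon\big]_+,\quad q(0)=0,\qquad r=\tilde c+e+|e|\mathbf 1. \tag{12}$$

The state $q$ is a clock that stops when the population falls behind. The closed loop is Lipschitz, and

$$r\ge\tilde c\ge0,\qquad 0\le r'x-\tilde c\,'x\le2|e|. \tag{13}$$

**Proposition 2.** Under (12), every regular protocol gives

$$\lim_{T\to\infty}\langle L(I)\rangle_T=\alpha\varphi(b_-)+(1-\alpha)\varphi(b_+),\qquad \limsup_{t\to\infty} I(t)\le\hat I_{b_+},$$

$$\lim_{T\to\infty}\langle r'x\rangle_T=\lim_{T\to\infty}\langle\tilde c\,'x\rangle_T=\alpha C(b_-)+(1-\alpha)C(b_+).$$

**Proof.** First hold $\bar x$ fixed. The payoff differs from $e$ by a multiple of $\mathbf 1$, so $p'(\bar x-x)=|e|^2$. By Nash stationarity, $\mathcal V=0$ exactly when $x=\bar x$. Away from that point, $\mathbf 1'\mathcal V=0$ gives

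$$\tfrac{d}{dt}\tfrac12|e|^2=-p'\mathcal V<0\qquad\text{or}\qquad \tfrac d{dt}\mathcal S\le\dot p'\mathcal V=-|\mathcal V|^2<0,$$

according to whether the protocol is positively correlated or δ-passive. In either case $\bar x$ is globally asymptotically stable.

In the closed loop $0\le\dot q\le1$, so $q$ either converges or tends to infinity. In both cases the variation of $\bar x(q(t))$ over windows of fixed length tends to zero. Lemma 4 in the Appendix gives $e(t)\to0$, and hence $\dot q\to1$. The oscillation of $\mathcal B$ over such windows then also vanishes, so $I(t)-\hat I_{\mathcal B(t)}\to0$ by Lemma 1(b).

The first $j$ stages have total length of order $j^3$. Their moving parts, and the whole next stage, have length $O(j^2)$. Thus the two resting phases occupy limiting fractions $\alpha$ and $1-\alpha$ of the clock time, and also of real time because $\dot q\to1$. Continuity and (13) give all the claims. $\square$

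### 4.4 Optimality Notion and Main Result

Taking $b_-=b_+=\beta^*$ in Proposition 2 attains the equilibrium loss $\varphi(\beta^*)$ within the budget.

**Definition 3.** Equilibrium design is *optimal at $c^*$* if every policy that is admissible for $c^*$, with no cap, has $J\ge\varphi(\beta^*)$.

A *supporting line* of $\varphi$ at $b$ is an affine function that lies below $\varphi$ on $[\beta_1,\beta_n]$ and equals it at $b$.

**Theorem 1.** Let Assumptions 1–2 hold, and fix a loss and a regular protocol.

(a) Equilibrium design is optimal at every $c^*\in(0,\tilde c_1)$ if and only if $\varphi$ is convex on $[\beta_1,\beta_n]$. In that case every policy satisfies the Jensen inequality

$$\langle L(I)\rangle_T\ge\varphi\big(\langle\mathcal B\rangle_T\big)-\frac KT,\qquad T>0, \tag{14}$$

with $K$ as in (8).

(b) Equilibrium design is optimal at a given $c^*$ if $\varphi$ has a supporting line at $\beta^*$. For $n=2$, this condition is also necessary.

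**Proof.** *Sufficiency.* Suppose that $\varphi$ has a supporting line of slope $\lambda$ at some $b\in(\beta_1,\beta_n)$. Then $\lambda\ge0$, since $\varphi$ is nondecreasing. Evaluating (7) at $I=\hat I_b$ and using (5), we get for $i=1,n$

$$\kappa(\beta_i)\,m_b\,(b-\beta_i)\le\varphi(b)-\varphi(\beta_i)\le\lambda(b-\beta_i).$$

It follows that $\kappa(\beta_1)\le\lambda/m_b\le\kappa(\beta_n)$. Apply Proposition 1 with $d=2$ to

$$f(s)=\varphi(b)+\lambda(s-b)-\varepsilon(\beta_n-s),$$

and let $\varepsilon\downarrow0$. This gives

$$\langle L(I)\rangle_T\ge\varphi(b)+\lambda\big(\langle\mathcal B\rangle_T-b\big)-K/T. \tag{15}$$

By (3) and convexity, $C(\langle\mathcal B\rangle_T)\le\langle\tilde c\,'x\rangle_T$. An admissible policy therefore has $\liminf_T\langle\mathcal B\rangle_T\ge\beta^*$, and (15) with $b=\beta^*$ yields $J\ge\varphi(\beta^*)$. This proves sufficiency in both parts. For convex $\varphi$, taking $b=\langle\mathcal B\rangle_T$ gives (14), with a passage to the limit if that point is an endpoint.

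*Necessity.* At every point the left derivative of $\varphi$ is at most its right derivative, because $\ell$ is convex and $b\mapsto h(\hat I_b)$ is increasing and $C^1$. So if $\varphi$ is not convex, it fails to be convex on some $[\beta_i,\beta_{i+1}]$. That interval contains points $b_-<b<b_+$, with $b=\alpha b_-+(1-\alpha)b_+$, such that

$$\alpha\varphi(b_-)+(1-\alpha)\varphi(b_+)<\varphi(b).$$

Since $C$ is affine there, Proposition 2 gives a policy that is admissible for $c^*=C(b)$ and has $J<\varphi(b)=\varphi(\beta^*)$. If $n=2$ and there is no supporting line at $\beta^*$, such points exist with $b=\beta^*$, and the same argument applies. $\square$

**Remark 1.** If the supporting line $f$ touches $\varphi$ only at $\beta^*$, then optimal policies must stay near the equilibrium prevalence. Indeed, for $d=2$ the point $z$ in (11) is either an endpoint or satisfies $\hat I_z=I$. Hence $\varphi(z)-f(z)$ is bounded away from zero when $|I-I^*|\ge\varepsilon$. Any admissible policy whose average loss converges to $\varphi(\beta^*)$ thus spends a vanishing fraction of time in that region.

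For the models of [1] and [2], the test is explicit. When $h(I)=I$, the inverse of $b\mapsto\hat I_b$ is

$$\hat B(I)=\frac{\sigma-\delta I}{s(I)},\qquad s(I):=1-I-\frac{\gamma I}{\omega-\delta I}.$$

**Corollary 1.** In the setting of Theorem 1, let $h(I)=I$ and $L(I)=I^k$ with $k\ge1$. Equilibrium design is optimal at every budget if and only if

$$k\ge k^*:=1+\max_{\hat I_{\beta_1}\le I\le\hat I_{\beta_n}}\frac{I\hat B''(I)}{\hat B'(I)}. \tag{16}$$

With $R_0:=\beta_n/\sigma$, we have $k^*\ge2R_0-1$, with equality when $\delta=0$. For $k=1$, equilibrium design is not optimal at any $c^*\in(0,\tilde c_1)$.

**Proof.** At $I=\hat I_b$ we have $\varphi'(b)=kI^{k-1}/\hat B'(I)$. This is nondecreasing exactly when (16) holds.

Differentiating $\hat Bs=\sigma-\delta I$ twice gives $\hat B''s=-2\hat B's'-\hat Bs''$. Since $s$ is concave and $s(0)=1$, we have $-Is'\ge1-s$. Therefore

$$\frac{I\hat B''}{\hat B'}\ge2\Big(\frac1s-1\Big)\ge2\Big(\frac{\hat B}\sigma-1\Big)>0,$$

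and the first two inequalities are equalities when $\delta=0$. This proves the statements about $k^*$.

It also shows that $\hat I_b$ is strictly concave in $b$. For $k=1$, Proposition 2 thus improves on equilibrium design whenever $\beta^*$ lies strictly between two adjacent rates. This establishes the last claim for all $c^*\in(0,\tilde c_1)\setminus\{\tilde c_2,\dots,\tilde c_{n-1}\}$. $\square$

*Restriction on the last claim.* For $n\ge3$, the last claim of Corollary 1, and "any interior budget" in §1.2, must be narrowed to exclude the values $\tilde c_2,\dots,\tilde c_{n-1}$. At those budgets the equilibrium uses a single strategy and may be optimal. They are also excluded in [1], so the claim holds at every budget considered there.

## 5. THE OPTIMAL TRADE-OFF AND AN ANYTIME BOUND

We now allow any loss and a cap $\bar I\in[I^*,1]$. Let $\bar b$ be the largest $b\in[\beta_1,\beta_n]$ with $\hat I_b\le\bar I$. Define

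$$\begin{aligned}F(c^*,\bar I):=\min\ &\ \alpha\varphi(b_-)+(1-\alpha)\varphi(b_+)\\ \text{subject to}\ &\ \alpha C(b_-)+(1-\alpha)C(b_+)\le c^*,\\ &\ 0\le\alpha\le1,\quad\beta_1\le b_-\le b_+\le\bar b.\end{aligned} \tag{17}$$

Let $M$ be the supremum of $I(t)$ when $\mathcal B$ is held at $\mathcal B(0)$. If the epidemic starts at that rate's endemic equilibrium, then $M=I(0)$.

**Theorem 2.** Let Assumptions 1–2 hold. Fix a loss, a budget $c^*\in(0,\tilde c_1)$, a cap $\bar I\in[I^*,1]$ and $\varepsilon>0$.

(a) For every regular protocol, mechanism (12) built from a minimizer of (17) is admissible and has $J=F(c^*,\bar I)$. Moreover, $\upsilon$ can be chosen so that every positively correlated regular protocol satisfies

$$I(t)\le\max\{M,\bar I\}+\varepsilon,\qquad t\ge0. \tag{18}$$

(b) There is $\tau>0$ such that, for every protocol with $\bar{\mathcal T}\le\tau$, every admissible policy has $J\ge F(c^*,\bar I)-\varepsilon$. Hence $F$ is the least loss that can be guaranteed over all regular protocols.

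(c) Suppose that $\kappa(\beta_i)$ is nondecreasing over the indices $i$ with $\hat I_{\beta_i}<\bar I$. Then every admissible policy, under every protocol, has $J\ge F(c^*,\bar I)$.

**Proof.** *Part (a).* The first claim is Proposition 2. Under positive correlation, the clock is stopped and $|e|$ decreases whenever $|e|>\upsilon$. Since $e(0)=0$, we have $|e|\le\upsilon$ at all times. It follows that

$$|\mathcal B(t)-\mathcal B(s)|\le|\vec\beta|\,\upsilon\,(2+|t-s|),\qquad \mathcal B(t)\le\max\{\mathcal B(0),\bar b\}+|\vec\beta|\upsilon.$$

Take $T_0,\eta_0$ from Lemma 1(b) with accuracy $\varepsilon/2$. For small $\upsilon$, that lemma and $\hat I_{\mathcal B(0)}\le M$ give (18) for $t\ge T_0$. On $[0,T_0]$, Grönwall's inequality keeps the solution within $\varepsilon$ of the one for $\mathcal B\equiv\mathcal B(0)$, again for small $\upsilon$. Neither requirement on $\upsilon$ involves the protocol.

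*A dual bound.* Let $\mathbb G$ be the convex hull of the planar curve $\{(C(b),\varphi(b)):\beta_1\le b\le\bar b\}$. Minimize the second coordinate over the points of $\mathbb G$ whose first coordinate is at most $c^*$. A minimizer lies on the boundary of $\mathbb G$, so it is a mixture of two points of the curve, and the minimum is $F$.

Separate $(c^*,F-\varepsilon/4)$ strictly from the closed convex set $\mathbb G+\mathbb R^2_{\ge0}$. The separating line is not vertical, because this set contains $(c^*,F)$. We obtain $a\in\mathbb R$ and $\eta\ge0$ with

$$f:=a-\eta C\le\varphi\ \text{ on }[\beta_1,\bar b],\qquad a-\eta c^*>F-\varepsilon/2.$$

Since $C\ge0$, we may increase $\eta$ slightly and assume $\eta>0$. Then $f$ is concave and strictly increasing. By (3), every admissible policy satisfies

$$\liminf_{T\to\infty}\langle f(\mathcal B)\rangle_T\ge F-\varepsilon/2. \tag{19}$$

*Part (b).* By (EDM), $|\dot{\mathcal B}|\le n(\beta_n-\beta_1)\bar{\mathcal T}$. Given $\varepsilon'>0$, choose $\tau$ so that Lemma 1(b) gives $|I-\hat I_{\mathcal B}|\le\varepsilon'$ for all large $t$. The cap then forces $\hat I_{\mathcal B}\le\bar I+2\varepsilon'$ eventually. For small enough $\varepsilon'$, uniform continuity gives $L(I)\ge f(\mathcal B)-\varepsilon/2$ for all large $t$. Now use (19).

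*Part (c).* Let $j\ge1$ be the largest index with $\hat I_{\beta_j}<\bar I$. If $j=n$, then $\bar b=\beta_n$ and Proposition 1 applies to $f$ with breakpoints $\beta_1,\dots,\beta_n$.

If $j<n$, then $\beta_j<\bar b\le\beta_{j+1}$ and $\hat I_{\bar b}=\bar I$. Let $\tilde f$ agree with $f$ on $[\beta_1,\beta_{j+1}]$ and be affine on $[\beta_j,\beta_n]$. Concavity gives $\tilde f\ge f$. Consider the loss

$$\tilde L(I):=L(I)+A\,[h(I)-h(\bar I)]_+,\qquad A>0,$$

with associated functions $\tilde\varphi$ and $\tilde\kappa$. The penalty changes neither $\varphi$ on $[\beta_1,\bar b]$ nor $\kappa(\beta_i)$ for $i\le j$.

The derivative of $b\mapsto h(\hat I_b)$ has a positive minimum on $[\beta_1,\beta_n]$. Hence, for large $A$, we have $\tilde f\le\tilde\varphi$ on this whole interval and $\tilde\kappa(\beta_n)\ge\kappa(\beta_j)$. Proposition 1 applies to $\tilde L$ and $\tilde f$ with breakpoints $\beta_1,\dots,\beta_j,\beta_n$. The cap ensures that $\tilde L(I(t))-L(I(t))\to0$.

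In both cases $J\ge\liminf_T\langle f(\mathcal B)\rangle_T$. Use (19) and let $\varepsilon\downarrow0$. $\square$

**Remark 2.** Caps below $I^*$ are infeasible. It suffices to consider $\hat I_{\beta_1}<\bar I<I^*$. The penalty argument in (c), with $L=0$ and $f=C(\bar b)-C$, shows that meeting such a cap costs at least $C(\bar b)>c^*$ on average. Thus equilibrium design always minimizes $\limsup_t I(t)$.

The term $M$ in (18) cannot be lowered either. As $\bar{\mathcal T}\to0$, the solution under every policy approaches the one for $\mathcal B\equiv\mathcal B(0)$ on bounded time intervals.

For deaths in the model of [1], where $L=\delta I$, the condition in (c) holds automatically when $\bar I\le\hat I_{\beta_2}$. Since $\hat I_b$ is concave, the optimum over all policies is then, for each regular protocol,

$$F(c^*,\bar I)=\delta\Big(\hat I_{\beta_1}+\frac{\beta^*-\beta_1}{\bar b-\beta_1}\big(\bar I-\hat I_{\beta_1}\big)\Big). \tag{20}$$

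**Example 1.** Take the epidemic parameters of [1, Example 1]: $h(I)=I$, $\gamma=0.1$, $\delta=0.005$, $\sigma=0.105$ and $\omega=0.011$, with time in days.

For $\vec\beta=(0.15,0.19)$, as in [1], formula (16) gives $k^*\approx2.69$. No admissible policy improves on equilibrium design for the loss $I^3$. For the loss $I^2$, it can be beaten at some budgets.

Now take $\vec\beta=(0.11,0.42)$, $c=(0.2,0)$ and $c^*=0.15$, so that $\beta^*=0.1875$. Formula (20) gives the following optima.

| Long-run cap $\bar I$ | Least mean prevalence | Death rate relative to equilibrium design |
|---|---|---|
| $I^*\approx4.29\%$ | $4.29\%$ | $1$ |
| $1.3\,I^*\approx5.58\%$ | $3.35\%$ | $0.78$ |
| $\hat I_{\beta_2}\approx7.22\%$ | $2.14\%$ | $0.50$ |

These are long-run values. The time needed to approach them depends on the protocol.

## APPENDIX

**Proof of Lemma 1(a).** Put $w_1:=w(1)>0$ and $U:=\ln I-\beta_1R/w_1$. Since $\dot R\le\nu I-w_1R$,

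$$\dot U\ge\beta_1-\sigma-\beta_1(1+\nu/w_1)I.$$

This is positive when $I<\iota_0:=(\beta_1-\sigma)/\big(\beta_1(1+\nu/w_1)\big)$. Because $U\le\ln I\le U+\beta_1/w_1$, the function $U$ increases whenever it is below $\ln\iota_0-\beta_1/w_1$. Hence $\iota:=\min\{I(0),\iota_0\}\exp(-\beta_1/w_1)$ works. $\square$

The next lemma is a standard fact about slowly varying systems (see [21]). We include a proof of the form we use.

**Lemma 4.** Let $\dot\xi=G(\xi,v)$ be a Lipschitz system on a compact invariant set, with input $v$ in a compact set. Suppose that for each constant $v$ there is an asymptotically stable equilibrium $\xi_v$, continuous in $v$, whose basin contains a fixed compact set $\mathbb K$. For every $\varepsilon>0$ there are $T_0,\eta_0>0$ with the following property. A solution that remains in $\mathbb K$ satisfies $|\xi(t)-\xi_{v(t)}|\le\varepsilon$ whenever $t\ge T_0$ and $|v(s)-v(t)|\le\eta_0$ on $[t-T_0,t]$.

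**Proof.** Attraction is uniform on compact subsets of a basin. So for each constant $v$ there is $T_v$ such that the flow maps $\mathbb K$ to within $\varepsilon/3$ of $\xi_v$ at time $T_v$.

By Grönwall's inequality and continuity, there is $\eta_v>0$ such that inputs within $2\eta_v$ of $v$ change this endpoint, and the equilibrium, by at most $\varepsilon/3$ each. Cover the input set by finitely many balls with centers $v_i$ and radii $\eta_{v_i}$. Set $T_0:=\max_iT_{v_i}$ and $\eta_0:=\min_i\eta_{v_i}$. If $v(t)$ lies in the $i$-th ball, apply the three estimates on $[t-T_{v_i},t]$. $\square$

**Proof of Lemma 1(b).** For $\mathcal B\equiv b$, consider the following variant of the Lyapunov functions in [1], [22]:

$$U_b(I,R):=\int_{\hat I_b}^Iw(s)\big(\rho(s)-\hat R_b\big)\frac{ds}s+\frac b2(R-\hat R_b)^2.$$

It is positive away from $(\hat I_b,\hat R_b)$ and tends to infinity as $I\to0$. Its derivative along solutions is

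$$\dot U_b=-w(I)\big(\rho(I)-\hat R_b\big)\big(u_b(I)-u_b(\hat I_b)\big)-b\,w(I)(R-\hat R_b)^2.$$

This is negative definite because $\rho$ and $u_b$ are strictly increasing. The equilibrium is therefore asymptotically stable and attracts every state with $I>0$. By part (a), Lemma 4 applies with $\mathbb K=\{I\ge\iota,\ R\ge0,\ I+R\le1\}$. $\square$
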